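\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Notations}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{{\bf A short proof of stability for a stochastic fractional differential
variational inequality with L\'{e}vy jump}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the multi-parameter stability theorem of Zeng,
Zhang and Huang for a stochastic fractional differential variational inequality
with L\'{e}vy jump (SFDVI with L\'{e}vy jump). We test the perturbed inequality
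against one explicit process, obtained by a Euclidean projection, and apply
Gronwall's inequality once. This treats the mappings and the constraint set
together, and it requires no convergence theory for sets of stochastic processes.
The same argument gives an error bound, which we specialize to spatial price and
multi-agent models.
\end{abstract}

\section{Introduction}

Differential variational inequalities (DVIs), developed by Pang and Stewart
\cite{PS} in 2008, couple an evolving state to an equilibrium condition. Zhang et
al.\ \cite{ZCHL} studied a version driven by Brownian motion, and Zeng et al.\
\cite{ZZH0} added memory and jumps. With parameters $\lambda,\mu$ in a metric
space $(M,d)$, the resulting SFDVI with L\'{e}vy jump is the system
${\bf MPS}(\lambda,\mu)$:
\begin{equation}\label{MPS}
\begin{cases}
dx(t)=b_\lambda(t,x(t-),u(t-))\,dt+\sigma_{1\lambda}(t,x(t-),u(t-))\,(dt)^\alpha\\
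\qquad\quad{}+\sigma_\lambda(t,x(t-),u(t-))\,dB(t)
 +\int_{|y|<c}G_\lambda(t,x(t-),u(t-),y)\,\tilde N(dt,dy),\\
x(0)=p_0,\\
u(t)\in K_\mu,\quad \langle F_\lambda(t,\omega,x(t),u(t)),v-u(t)\rangle\ge0,\
\forall v\in K_\mu,\quad \text{a.e. }(t,\omega),
\end{cases}
\end{equation}
where $t\in[0,T]$, $\alpha\in(\frac12,1)$, and $K_\mu\subset\R^q$ is nonempty,
closed and convex.

The effect of moving the constraint set has a long history. For static
variational inequalities, Mosco \cite{Mosco} in 1969 proved convergence of
solutions under the set convergence now named after him, and Dafermos \cite{Daf}
in 1988 derived sensitivity results from the behavior of projections. For
deterministic DVIs, convergence under Mosco perturbations was obtained by Gwinner
\cite{Gw} in 2013 and, through an auxiliary problem, by Sofonea et al.\
\cite{SBT} in 2020. Two stochastic results of 2026 concern neighboring questions.
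Chen et al.\ \cite{CGGW} perturb the initial state and the law of the input in an
ordinary differential equation coupled to a stochastic variational inequality.
Song et al.\ \cite{SZH} construct a measurable pointwise solution map for a
variational--hemivariational system with a fixed constraint set, and obtain
well-posedness and dependence on the initial state.

For \eqref{MPS} itself, Zeng, Zhang and Huang \cite[Theorem 4.2]{ZZH} showed that
the solutions of ${\bf MPS}(\lambda_m,\mu_n)$ converge in mean square to the
solution of ${\bf MPS}(\lambda,\mu)$ when $\lambda_m\to\lambda$ and
$K_{\mu_n}\to K_\mu$ in the sense of Mosco. Theirs is the only proof we know. It
moves the inequality to a Hilbert space of adapted processes, transfers Mosco
convergence to that space by means of polar sets, and invokes a theorem on
projections in Banach spaces. It then passes through the intermediate system
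${\bf MPS}(\lambda,\mu_n)$, running a contraction estimate and a Gronwall
argument for each parameter.

The present paper replaces this by one comparison. If $(x,u)$ solves the limit
system, put
\[
v_n=P_{K_{\mu_n}}\big(u-F_\lambda(x,u)\big),
\]
projecting in $\R^q$ at each $(t,\omega)$. Then $v_n\to u$ by dominated
convergence. The inequality that characterizes $v_n$ is posed on the same set as
the perturbed variational inequality, so the two can be added. The gains are the
following:
\begin{description}
\item[(i)] the lifted variational inequality, weak convergence, polar sets and
Banach space geometry are no longer needed;
\item[(ii)] there is no intermediate system, solution map, step size or
contraction estimate, and Gronwall's inequality is used once;
\item[(iii)] the hypothesis $0\in K_\mu$ of \cite{ZZH} is removed, and the
conclusion is a single error bound for both parameters.
\end{description}

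The individual tools are classical. Adding two variational inequalities goes back
at least to Lions and Stampacchia \cite{LS}, and encoding a point and a normal
vector by their sum is Minty's parametrization \cite{Minty}. Measuring a change
of set by a difference of projections is in the spirit of \cite{Daf}, and such a
difference occurs, in the lifted space and with a step size, in Step 4 of the
proof in \cite{ZZH}. Bounding the error in $u$ by the error in $x$ before
applying Gronwall's inequality follows \cite{ZCHL,ZZH}. Our contribution is the
shorter route through these tools. No result of \cite{ZZH} is used.

Section 2 fixes the setting and bounds the integrals in \eqref{MPS}. Section 3
treats the projections, and Section 4 proves the theorem. The complete argument
consists of Lemma \ref{int}, Lemma \ref{proj} and the proof of Theorem
\ref{main}. Sections 5 and 6 contain two applications and a summary.

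\section{Preliminaries}

We first collect the notation and one integral estimate, and then define
solutions.

\subsection{Stochastic and fractional integrals}

Fix a complete filtered probability space
$(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$.

\begin{note}\mbox{}
\begin{itemize}
\item $B$ is an $l$-dimensional $\mathcal F_t$-Brownian motion, $\tilde N$ is a
compensated $\mathcal F_t$-Poisson random measure with L\'{e}vy measure $\nu$,
and $Y=\{y\in\R^p:0<|y|<c\}$. The initial value $p_0$ is square integrable.
\item The four measurable coefficients form one mapping
\[
A_\lambda=(b_\lambda,\sigma_{1\lambda},\sigma_\lambda,G_\lambda):
[0,T]\times\R^p\times\R^q\to
V:=\R^p\times\R^p\times\R^{p\times l}\times L^2(Y,\nu;\R^p).
\]
Euclidean norms and the Hilbert norm of $V$ are written $|\cdot|$.
\item For a process $f$, let $\|f\|_t=(\E\int_0^t|f(s)|^2ds)^{1/2}$, with inner
product $\langle\cdot,\cdot\rangle_t$. The space
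$H_k=\mathcal L^2_{ad}([0,T]\times\Omega,\R^k)$ consists of the measurable
adapted processes with $\|f\|_T<\infty$.
\item Mappings act on processes pointwise. Thus, for
$F_\lambda:[0,T]\times\Omega\times\R^p\times\R^q\to\R^q$, the process
$F_\lambda(x,u)$ has the value $F_\lambda(t,\omega,x(t,\omega),u(t,\omega))$ at
$(t,\omega)$.
\item $P_Kz$ is the unique point nearest to $z$ in a nonempty closed convex set
$K\subset\R^q$. The map $P_K$ is $1$-Lipschitz, and (see \cite{BC})
\begin{equation}\label{char}
\bar z=P_Kz\iff \bar z\in K\ \text{ and }\
\langle z-\bar z,v-\bar z\rangle\le0,\ \forall v\in K.
\end{equation}
\end{itemize}
\end{note}

For a predictable $V$-valued process $a=(a_1,a_2,a_3,a_4)$ with
$\|a\|_T<\infty$, set
\[
(Ia)(t)=\int_0^ta_1\,ds+\alpha\int_0^t(t-s)^{\alpha-1}a_2\,ds
+\int_0^ta_3\,dB(s)+\int_0^t\!\int_Ya_4\,\tilde N(ds,dy).
\]
As in \cite{ZZH}, the second term is the meaning of $\int_0^ta_2\,(ds)^\alpha$.

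\begin{lemma}\label{int}
Let $\kappa=T+\frac{\alpha^2T^{2\alpha-1}}{2\alpha-1}+2$. Then
$\E|(Ia)(t)|^2\le\kappa\|a\|_t^2$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the first two terms have second moments at
most $T\|a_1\|_t^2$ and $\frac{\alpha^2T^{2\alpha-1}}{2\alpha-1}\|a_2\|_t^2$. By
It\^{o}'s isometry \cite[Chapter 4]{App}, the last two have second moments
$\|a_3\|_t^2$ and $\|a_4\|_t^2$. Add the four $L^2(\Omega)$-norms and apply the
Cauchy--Schwarz inequality in $\R^4$.
\end{proof}

\subsection{Solutions of SFDVI with L\'{e}vy jump}

\begin{defn}
A solution of ${\bf MPS}(\lambda,\mu)$ is a pair $(x,u)\in H_p\times H_q$ such
that $x=p_0+I(A_\lambda(x,u))$ and, for $dt\otimes\mathbb P$-a.e.\ $(t,\omega)$,
\begin{equation}\label{VI}
u\in K_\mu,\qquad \langle F_\lambda(x,u),v-u\rangle\ge0,\quad\forall v\in K_\mu.
\end{equation}
\end{defn}

Inside $I$, the processes are represented by the predictable versions written
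$x(t-),u(t-)$ in \eqref{MPS}. These agree with $x,u$ almost everywhere, so the
distinction affects no norm below. It is also immaterial whether the null set in
\eqref{VI} may depend on $v$, because a countable dense set of $v$ suffices. In
particular, $v$ may be replaced by any $K_\mu$-valued process.

\section{Mosco convergence and pointwise projections}

In this section all sets lie in $\R^q$. Weak and strong convergence coincide
there, and Mosco's definition takes the following form.

\begin{defn}\label{mosco}\cite{Mosco}
For nonempty closed convex sets $K_n,K\subset\R^q$, write
$K_n\overset{M}{\to}K$ if
\begin{itemize}
\item[(a)] every point of $K$ is the limit of a sequence $c_n\in K_n$;
\item[(b)] every cluster point of a sequence $c_n\in K_n$ belongs to $K$.
\end{itemize}
\end{defn}

The first half of the next proof is a standard fact on set convergence
\cite[Chapter 4]{RW}.

\begin{lemma}\label{proj}
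If $K_n\overset{M}{\to}K$ and $w\in H_q$, then $P_{K_n}w\in H_q$ and
$\|P_{K_n}w-P_Kw\|_T\to0$.
\end{lemma}

\begin{proof}
Fix $z\in\R^q$ and use (a) to choose $c_n\in K_n$ with $c_n\to P_Kz$. Then
\[
|z-P_{K_n}z|\le|z-c_n|\to|z-P_Kz|.
\]
So $\{P_{K_n}z\}$ is bounded. Each of its cluster points lies in $K$ by (b) and
is no farther from $z$ than $P_Kz$ is, hence equals $P_Kz$. Thus
$P_{K_n}z\to P_Kz$.

Since $P_{K_n}$ is $1$-Lipschitz, $P_{K_n}w$ is measurable and adapted, and
$|P_{K_n}w|\le|w|+\sup_k|P_{K_k}0|$. The supremum is finite by the case $z=0$.
Dominated convergence finishes the proof.
\end{proof}

\begin{remark}
The process $P_Kw$ minimizes the distance to $w$ at every $(t,\omega)$, so it is
also the projection of $w$ in $H_q$ onto the $K$-valued processes. Lemma
\ref{proj} therefore reproves \cite[Theorem 3.1]{ZZH}.
\end{remark}

\section{Stability of the solutions}

We now turn to the stability theorem. Its hypotheses are those of
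\cite[Assumption 4.1]{ZZH}, with the conditions on the four coefficients
collected into conditions on $A_\lambda$.

\begin{assumption}\label{ass}
For each $\lambda\in M$ there are constants $L,\gamma>0$, which may depend on
$\lambda$, such that:
\begin{itemize}
\item[(i)] $|A_\lambda(t,x,u)|\le L(1+|x|+|u|)$ on $[0,T]\times\R^p\times\R^q$;
\item[(ii)] $|A_\lambda(t,x_1,u_1)-A_\lambda(t,x_2,u_2)|
\le L(|x_1-x_2|+|u_1-u_2|)$ on the same set;
\item[(iii)] $F_\lambda$ maps $H_p\times H_q$ into $H_q$, and for all
$x_1,x_2\in H_p$ and $u_1,u_2\in H_q$,
\begin{align*}
\|F_\lambda(x_1,u_1)-F_\lambda(x_2,u_2)\|_T
 &\le L(\|x_1-x_2\|_T+\|u_1-u_2\|_T),\\
\langle F_\lambda(x_1,u_1)-F_\lambda(x_1,u_2),u_1-u_2\rangle_T
 &\ge\gamma\|u_1-u_2\|_T^2;
\end{align*}
\item[(iv)] the mappings are continuous in the parameter, uniformly in
$(t,\omega,x,u)$:
\[
\eps(\lambda',\lambda):=\sup|A_{\lambda'}-A_\lambda|
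+\sup|F_{\lambda'}-F_\lambda|\to0\quad\text{as }\lambda'\to\lambda.
\]
\end{itemize}
\end{assumption}

The square in (iii) is omitted by a misprint in \cite[Assumption 4.1]{ZZH}, but
is used in the proof there. Condition (iv) is stated in \cite{ZZH} only in words,
as uniform continuity in $\lambda$. Remark \ref{readings} shows that nothing is
lost by the formulation above.

As in \cite[Theorem 4.2]{ZZH}, the solutions in the next statement are given.
Their existence and uniqueness is a separate result \cite{ZZH0}, which our proof
does not use.

\begin{thm}[Multi-parameter stability]\label{main}
Let Assumption \ref{ass} hold, and let $\lambda_m\to\lambda$, $\mu_n\to\mu$ and
$K_{\mu_n}\overset{M}{\to}K_\mu$. Let $(x,u)$ solve ${\bf MPS}(\lambda,\mu)$ and
let $(x_{m,n},u_{m,n})$ solve ${\bf MPS}(\lambda_m,\mu_n)$. Then
\[
x_{m,n}\to x\ \text{ in }H_p,\qquad u_{m,n}\to u\ \text{ in }H_q
\]
as $m,n\to\infty$ jointly. More precisely, the numbers
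$\eps_m=\eps(\lambda_m,\lambda)$ and
$\delta_n=\|P_{K_{\mu_n}}(u-F_\lambda(x,u))-u\|_T$ tend to zero, and
\begin{equation}\label{bound}
\|x_{m,n}-x\|_T+\|u_{m,n}-u\|_T\le C(\eps_m+\delta_n),
\end{equation}
where $C$ depends only on $T$, $\alpha$ and the constants $L,\gamma$ of the limit
parameter $\lambda$.
\end{thm}

\begin{proof}
Write $A,F$ for $A_\lambda,F_\lambda$, and $A',F',x',u'$ for
$A_{\lambda_m},F_{\lambda_m},x_{m,n},u_{m,n}$. The constant $C$ may change from
line to line. The remainders
\[
r_A=A'(x',u')-A(x',u'),\qquad r_F=F'(x',u')-F(x',u')
\]
satisfy $\|r_A\|_T+\|r_F\|_T\le\sqrt T\,\eps_m$, and $\eps_m\to0$ by (iv).

Both inequalities in (iii) hold with any $t\le T$ in place of $T$. To see this,
redefine $(x_2,u_2)$ to equal $(x_1,u_1)$ on $(t,T]$. Since $F$ acts pointwise,
all the differences then vanish on $(t,T]$.

\medskip
Step 1: We show that $\delta_n\to0$. Put $w=u-F(x,u)\in H_q$ and
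$v_n=P_{K_{\mu_n}}w$. By \eqref{char}, the inequality \eqref{VI} says that
$u=P_{K_\mu}w$ a.e. Lemma \ref{proj} gives $v_n\in H_q$ and
$\delta_n=\|v_n-u\|_T\to0$.

\medskip
Step 2: We show that
\begin{equation}\label{ubound}
\|u'-u\|_t\le C(\|x'-x\|_t+\eps_m+\delta_n),\quad\forall t\in[0,T].
\end{equation}
Both $u'$ and $v_n$ take values in $K_{\mu_n}$. The variational inequality for
$u'$ and \eqref{char} for $v_n$ therefore give, a.e.,
\[
\langle F'(x',u'),u'-v_n\rangle\le0,\qquad
\langle u-F(x,u)-v_n,u'-v_n\rangle\le0.
\]
Their sum is
\begin{equation}\label{sum}
\langle F'(x',u')-F(x,u)+u-v_n,\,u'-v_n\rangle\le0,
\end{equation}
which rearranges to
\[
\langle F(x',u')-F(x',v_n),\,u'-v_n\rangle
\le\langle F(x,u)-F(x',v_n)+(v_n-u)-r_F,\,u'-v_n\rangle.
\]
Integrate over $[0,t]\times\Omega$. By (iii) and the Cauchy--Schwarz inequality,
\[
\gamma\|u'-v_n\|_t^2
\le\big(L\|x'-x\|_t+(L+1)\delta_n+\|r_F\|_T\big)\,\|u'-v_n\|_t.
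\]
Since $\|u'-u\|_t\le\|u'-v_n\|_t+\delta_n$, this proves \eqref{ubound}.

\medskip
Step 3: We prove \eqref{bound}. Subtracting the state equations gives
\begin{equation}\label{diff}
x'-x=I\big(A'(x',u')-A(x,u)\big).
\end{equation}
The integrand is square integrable by (i) and equals $A(x',u')-A(x,u)+r_A$. By
Lemma \ref{int}, (ii) and \eqref{ubound},
\begin{align*}
\E|x'(t)-x(t)|^2
&\le\kappa\big(L\|x'-x\|_t+L\|u'-u\|_t+\|r_A\|_T\big)^2\\
&\le C(\eps_m+\delta_n)^2+C\int_0^t\E|x'(s)-x(s)|^2ds.
\end{align*}
The last integral is finite because $x',x\in H_p$. Gronwall's inequality yields
$\E|x'(t)-x(t)|^2\le C(\eps_m+\delta_n)^2$ on $[0,T]$. Integrating in $t$ and
using \eqref{ubound} with $t=T$, we obtain \eqref{bound}.
\end{proof}

\begin{remark}[On condition (iv)]\label{readings}\mbox{}
\begin{itemize}
\item[(a)] The proof gives \eqref{bound} with $\|r_A\|_T+\|r_F\|_T$ in place of
$\eps_m$, without using (iv). The vanishing of these remainders is exactly what
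\cite{ZZH} draws from (iv), in Steps 2 and 3 of its proof. Hence any reading of
(iv) that supports that proof also supports this one.

\item[(b)] Suppose that $L,\gamma$ do not depend on the parameter. Then it is
enough that $A_{\lambda_m}\to A_\lambda$ pointwise and that
$F_{\lambda_m}(x,u)\to F_\lambda(x,u)$ in $H_q$ at the limit solution. Indeed, in
\eqref{sum} write
\[
F'(x',u')-F(x,u)=F'(x',u')-F'(x,u)+r_F,\qquad r_F:=F'(x,u)-F(x,u),
\]
and split the integrand in \eqref{diff} in the same way. The rest of Steps 2 and
3 then applies with $A',F'$ in place of $A,F$. The new $r_F$ tends to zero by
hypothesis, and the new $r_A$ does so by (i) and dominated convergence.

\item[(c)] Some uniformity is necessary, and $G_\lambda$ has to be measured in
$L^2(\nu)$. Take $p=q=1$, $p_0=0$, $F(x,u)=u$ and $K=\R$, with all unnamed
coefficients zero. The drifts $b_m(x)=\min\{1,|mx-1|\}$ tend to $1$ pointwise,
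but $x_m(t)=(1-e^{-mt})/m$ does not tend to $t$. If $\nu(Y)=\infty$ and
$Y_m=\{1/m<|y|<c\}$, then $G_m=\nu(Y_m)^{-1/2}1_{Y_m}$ tends to $0$ uniformly in
$y$, but $\E|x_m(t)|^2=t$.
\end{itemize}
\end{remark}

\begin{remark}[On the error bound]
By Doob's $L^2$ inequality, Lemma \ref{int} holds for
$\E\sup_{s\le t}|(Ia)(s)|^2$ with $\kappa+6$ in place of $\kappa$. So
\eqref{diff} and \eqref{bound} also give
\[
\E\sup_{t\le T}|x_{m,n}(t)-x(t)|^2\le C(\eps_m+\delta_n)^2.
\]
When only the set is perturbed, $\delta_n$ is the exact order of the error. In
that case $u'=P_{K_{\mu_n}}(u'-F(x',u'))$, and since $P_{K_{\mu_n}}$ is
$1$-Lipschitz,
\[
\delta_n\le\|v_n-u'\|_T+\|u'-u\|_T\le(L+2)(\|x'-x\|_T+\|u'-u\|_T).
\]
\end{remark}

The complementarity version, \cite[Corollary 4.2]{ZZH}, follows at once.

\begin{cor}
If the constraint sets are closed convex cones, Theorem \ref{main} remains true
with \eqref{VI} replaced by $K_\mu\ni u\perp F_\lambda(x,u)\in K_\mu^*$, where
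$K_\mu^*$ is the dual cone.
\end{cor}

\begin{proof}
This condition implies \eqref{VI}. For the converse, take $v=0$, $v=2u$ and
$v=u+k$ with $k\in K_\mu$.
\end{proof}

\section{Applications}

The stability statements \cite[Theorems 5.1 and 5.4]{ZZH} are specializations of
the theorem just proved. For the two kinds of model considered there, we indicate
what \eqref{bound} adds when the constraint sets are boxes. Assumption \ref{ass}
remains in force.

\subsection{Spatial price equilibrium with capacities}

Let the state $x$ consist of supply prices $\pi_i$ and demand prices $\rho_j$,
and let $u=(u_{ij})$ be the shipments. Market equilibrium is \eqref{VI} on the
nonnegative orthant, with
\[
F_{ij}(x,u)=\pi_i+c_{ij}(u_{ij})-\rho_j.
\]
Condition (iii) holds if the transport costs $c_{ij}:\R\to\R$ are Lipschitz and
strongly monotone. Now impose a capacity $k_n\to\infty$ on every route, so that
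$K_{\mu_n}=[0,k_n]^q$. In Step 1 we have $u=w^+$ and $v_n=\min\{u,k_n\}$
coordinatewise. Hence prices and shipments differ from their uncapacitated values
by at most $C(\eps_m+\|(u-k_n)^+\|_T)$ in the norm $\|\cdot\|_T$.

\subsection{Multi-agent systems with interval strategy sets}

In the system ${\bf MAS}(\lambda,\mu)$ of \cite[Section 5.2]{ZZH}, the constraint
set is a product of closed intervals, one for each of the $q$ agents. Suppose
that their finite endpoints move by at most $h_n$ and their infinite endpoints
stay fixed. Projection onto an interval is truncation, so each coordinate of the
projection moves by at most $h_n$. Thus $\delta_n\le\sqrt{qT}\,h_n$, and states
and strategies converge at the rate $O(\eps_m+h_n)$.

\section{Conclusion}

We have reproved the multi-parameter stability theorem of \cite{ZZH}, without the
condition $0\in K_\mu$ and with the error bound \eqref{bound}. The convergence of
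the constraint sets enters only through the Euclidean projections of the single
process $u-F_\lambda(x,u)$. Once these converge, one monotonicity estimate and
one application of Gronwall's inequality give the result.

\end{document}
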